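# Evolutionary dynamics of cooperation when individuals differ in corruptibility

Claude

*Autonomous unpublished manuscript*

## Abstract

In the public goods game with corrupt pool punishers of Liu, Chen and Szolnoki, all enforcers accept bribes with the same probability. Coexistence of cooperators, defectors and punishers is then asymptotically stable only if bribery creates money. We exclude money creation and give each individual a fixed personal acceptance probability, or type. Strategies start out independent of type and follow the replicator equation within each type. With finitely many types and generic parameters, almost no solution converges to coexistence. With a continuum of types, convergence is possible.

We assume a bounded type density that admits a coexistence equilibrium and is positive and continuously differentiable near the marginal enforcer. An explicit index $\kappa$ then governs the dynamics. For $\kappa<2$, a nonempty open set of populations *sorts*: the enforcers become exactly the types above the equilibrium cutoff. For $\kappa>2$, almost none does. Sorting populations converge if $\kappa<1/2$, generically at the exact rate $t^{(2\kappa-1)/4}$. For $1/2<\kappa<2$ they generically show waves of defection whose logarithmic depth grows like $t^{(2\kappa-1)/3}$. For log-concave densities that are nondecreasing at the cutoff, including uniform ones, every population sorts when $\kappa\le1$, and this bound cannot be raised.

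## 1. Introduction

Contributions to a public good are exposed to free riding, and pool punishment is a standard institutional remedy [17]. Its weak point is that enforcers can be bought [1,11]. Liu, Chen and Szolnoki [14] studied a model in which a defector offers a bribe with probability $q$ and a punisher accepts it with probability $p$. They found stable coexistence, a Hamiltonian center and a heteroclinic cycle. Later work considered anti-corruption control [12] and bribery of a group leader [13].

The stability condition of [14] has a restrictive consequence. The interior equilibrium attracts only if the punisher's expected gain from an encounter exceeds the defector's expected loss. This is impossible when a bribe is a transfer. The model also makes everybody equally corruptible, whereas there is evidence that dishonesty influences who enters public service [9]; see [2] for an equilibrium model. We therefore ask: if $p$ is a personal characteristic, who becomes an enforcer, and can this self-selection stabilize cooperation without creating money?

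Heterogeneity is known to affect stability in other settings. Masuda [15] showed that different adaptation rates can suppress rock-scissors-paper oscillations. For a continuum of payoff types, best-response dynamics aggregate to a perturbed best-response dynamic [4], and the stability of purified equilibria is studied in [3,16]. Replicator dynamics do not aggregate in this way. Zusai [19] developed a framework for such nonaggregable dynamics and proved stability in potential games. These results do not cover the present cyclic game, in which all types adapt at the same rate.

We show that finitely many types generically cannot stabilize coexistence, whereas a continuum can. We also find the exact thresholds and the exact decay and growth exponents. To our knowledge these results are new. The contrast between finite and continuous populations is reminiscent of Landau damping in coupled oscillators [18].

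Several of our tools are borrowed. Reduction to cumulative payoffs is standard for inhomogeneous selection equations [10], and volume arguments against convergence go back to [5]; see also [7]. Logarithmic time is suggested by the relation between replicator averages and best-response dynamics [6,8]. We also use the classical device of correcting an energy by a cross term.

## 2. Model and method

### 2.1. Public goods game

We keep the game of [14]. Groups of $N$ players are sampled from an infinite well-mixed population. Cooperators ($C$) and punishers ($P$) contribute $c>0$, while defectors ($D$) do not. Contributions are multiplied by $r\in(1,N)$ and shared equally. Punishers pay a further $G>0$.

A defector offers each punisher in its group a bribe with probability $q\in(0,1]$. If the offer is accepted, the defector loses $h$ and the punisher gains $b$. If no bribe is exchanged, the defector is fined $B$. Throughout we assume
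$$0<b\le h\le B,$$
so bribery creates no money.

Each individual has a permanent type $p\in[0,1]$, which is its probability of accepting a bribe when it acts as a punisher. Types have distribution function $F$. Put
$$k=c-\frac{rc}{N},\quad m=(N-1)qb,\quad a(p)=(N-1)[(1-pq)B+pqh],\quad \ell(p)=a(p)-mp .$$
Then $k,m>0$, and $a$ is positive and nonincreasing. The function $\ell$ measures the wealth destroyed in an encounter. It is decreasing, and positive on $[0,1)$. The stability condition of [14] is $\ell(p)<0$.

### 2.2. Replicator equation

Let $x_p,y_p,z_p$ be the frequencies of $C,D,P$ within type $p$, and let $x,y,z$ be their integrals against $dF$. The expected payoffs satisfy
$$P_D-P_C=k-\int a(p)z_p\,dF,\qquad P_P(p)-P_C=mpy-G .$$
With $\bar P(p)=x_pP_C+y_pP_D+z_pP_P(p)$, the dynamics are
$$\dot x_p=x_p(P_C-\bar P(p)),\quad \dot y_p=y_p(P_D-\bar P(p)),\quad \dot z_p=z_p(P_P(p)-\bar P(p)).\tag{2.1}$$
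This describes imitation within types, or individual learning by exponential weights. For a single type it is the system of [14].

We always start from an unsorted population: **the initial state $(x_p,y_p,z_p)(0)$ is a point of the open simplex that does not depend on $p$.** The words "open" and "almost every" refer to this two-dimensional set of initial states. A solution *converges to coexistence* if $(x,y,z)$ tends to a point of the open simplex.

## 3. Theoretical analysis

### 3.1. Reduction to three equations

Write $\sigma(u)=1/(1+e^{-u})$ and $\psi(u)=\log(1+e^u)$. The ratio $u=\log(y_p/x_p)$ does not depend on $p$. Without an argument, $\sigma$ and $\psi$ mean $\sigma(u)$ and $\psi(u)$. Set
$$v_0=\log\frac{z(0)}{x(0)},\qquad T=m\int_0^t y\,dt,\qquad w=Gt-v_0+\psi .$$
Integrating (2.1) gives $z_p/x_p=e^{v_0-Gt+pT}$. Hence $z_p=\sigma(pT-w)$ and $y=\sigma(u)(1-z)$, and (2.1) is equivalent to
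$$\dot u=k-\int a(p)\sigma(pT-w)\,dF,\quad \dot w=G+\sigma(u)\dot u,\quad \dot T=m\sigma(u)\int\sigma(w-pT)\,dF,\tag{3.1}$$
with $T(0)=0$. This vector field is smooth and bounded on $\mathbb R^3$. For $t>0$ put $\theta=w/T$, so that $z_p=\sigma(T(p-\theta))$.

The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants for large $t$. The constants may depend on the solution unless stated otherwise.

**Lemma 3.1.** *Every solution satisfies $T\asymp t$. Moreover $\theta$ and $u/T$ are bounded for $t\ge1$.*

*Proof.* Clearly $T\le mt$ and $u,w=O(t)$. Fix a small $\varepsilon\in(0,m/8)$ and suppose that $T(t)\le\varepsilon t$ at a large time $t$. On $[2\varepsilon t/G,t]$ we have $z\le e^{v_0-\varepsilon t}$, and hence $\dot u\ge k/2$. Since $u(2\varepsilon t/G)\ge u(0)-O(\varepsilon t)$, for small enough $\varepsilon$ we get $u\ge0$ and $y\ge1/4$ on $[t/2,t]$. Then $T(t)\ge mt/8$, a contradiction. ∎

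We may therefore use $T$ as time. The pair $(\psi,w)\in(0,\infty)\times\mathbb R$ gives smooth coordinates on the initial states. Let $\Gamma_T$ send its initial value to its value at "time" $T$, and let $J_T$ be the Jacobian determinant of this injective map. We have
$$\frac{d\psi}{dT}=\frac{\dot u}{m(1-z)},\qquad \frac{dw}{dT}=\frac{G/\sigma+\dot u}{m(1-z)},$$
where $\sigma=1-e^{-\psi}$, while $\dot u$ and $z$ depend only on $(w,T)$. Liouville's formula gives
$$\frac{d\log J_T}{dT}=\frac1{m(1-z)}\int\Big[a(p)-\frac Gy-\frac{\dot u}{1-z}\Big]z_p(1-z_p)\,dF.\tag{3.2}$$

**Lemma 3.2.** *Let $A_T$ be measurable planar sets of area at most $\alpha_T>0$. The initial states for which $\Gamma_T\in A_T$ for all large $T$ and $J_T/\alpha_T\to\infty$ form a null set.*

*Proof.* A change of variables gives $\int\mathbf 1_{\{\Gamma_T\in A_T\}}J_T/\alpha_T\le1$. Apply Fatou's lemma along integer $T$. ∎

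### 3.2. Finitely many types

**Theorem 3.3.** *Suppose that $F$ consists of finitely many atoms $p_i\in[0,1)$ with masses $\pi_i$, and that no tail sum $\sum_{p_i\ge\vartheta}\pi_ia(p_i)$ equals $k$. Then almost no solution converges to coexistence.*

*Proof.* Suppose that $(x,y,z)$ tends to an interior point $(\bar x,\bar y,\bar z)$. Then $u$ converges and $\theta\to\bar\theta=G/(m\bar y)$. For $p_i\ne\bar\theta$, the frequency $z_{p_i}$ tends to $\mathbf 1_{\{p_i>\bar\theta\}}$. At most one type remains, and its punisher frequency converges because $z$ does. Thus $\dot u$ converges, necessarily to $0$.

By the assumption on tail sums, $\bar\theta=p_j$ for some $j$, and $z_{p_j}\to\zeta\in(0,1)$. The right side of (3.2) tends to
$$\frac{\pi_j\ell(p_j)\zeta(1-\zeta)}{m(1-\bar z)}>0 .$$
So $J_T$ grows exponentially. Apply Lemma 3.2 with $A_T=\{0<\psi\le T,\ |w|\le 2T\}$. ∎

### 3.3. The equilibrium point for a continuum of types

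From now on we make the following assumption.

**(A)** $F$ has a bounded density $f$. There is $p_*\in(0,1)$ with $\int_{p_*}^1a\,dF=k$. Near $p_*$ the density is positive and $C^1$, and $G<mp_*F(p_*)$.

Write $F_*=F(p_*)$ and $f_*=f(p_*)$. In a Nash equilibrium using all three strategies, $P_C=P_D$ and the punishers are the types above $G/(my)$. This cutoff must be $p_*$, so
$$z_*=1-F_*,\qquad y_*=\frac G{mp_*},\qquad x_*=F_*-y_*>0 .$$
The index that governs the dynamics is
$$\boxed{\ \kappa=\frac{\ell(p_*)}{mp_*}\cdot\frac{p_*f_*}{F_*}>0 .\ }$$
The first factor is the wealth destroyed by the marginal enforcer per unit of bribe income. The second is the elasticity of $F$ at that enforcer's type. Neither $p_*$ nor $\kappa$ depends on $G$.

For $\theta\in\mathbb R$ define
$$K(\theta)=k-\int_{p>\theta}a\,dF,\qquad Q(\theta)=m\theta F(\theta)-K(\theta),\qquad \Phi(\theta)=\int_{p_*}^\theta K .$$
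Put $Q_*=Q(p_*)=mp_*F_*$ and $\Delta=Q_*-G>0$. The function $K$ is nondecreasing and vanishes only at $p_*$, so $\Phi\ge0$. Also
$$K'=af,\qquad Q'=mF-\ell f\quad\text{a.e.},\qquad Q'(p_*)=mF_*(1-\kappa).$$

Let $\xi$ be a random variable with distribution function $\sigma(\cdot)$. Set
$$F_T(\theta)=\mathbb EF(\theta+\xi/T),\qquad K_T(\theta)=\mathbb EK(\theta+\xi/T),\qquad Q_T=m\theta F_T-K_T .$$
Then $1-z=F_T(\theta)$, and (3.1) becomes
$$\dot u=K_T(\theta),\qquad \dot T=m\sigma F_T(\theta),\qquad T\dot\theta=G-\sigma Q_T(\theta).\tag{3.3}$$
Since $F$ and $K$ are Lipschitz, the differences $F_T-F$, $K_T-K$ and $Q_T-Q$ are $O(1/T)$ for bounded $\theta$. Near $p_*$ they are $O(T^{-2})$, by Taylor's formula and $\mathbb E\xi=0$.

We say that a solution **sorts** if $z\to z_*$, or equivalently if $\theta\to p_*$. In that case $z_p\to1$ for $p>p_*$ and $z_p\to0$ for $p<p_*$. Moreover $\dot u\to0$, so
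$$u=o(t),\qquad T=w/\theta\sim my_*t.\tag{3.4}$$
In particular, the time averages of a sorting solution converge to $(x_*,y_*,z_*)$.

**Lemma 3.4.** *Every point $(u,w,T)$ with $T>0$ is reached from some initial state.*

*Proof.* Follow (3.1) backward and suppose that $T$ never reaches $0$. Then $y$ is integrable near $t=-\infty$. It has bounded derivative, so $y\to0$. Also $z_p/x_p=\text{const}\cdot e^{pT-Gt}\to\infty$ uniformly in $p$. Hence $x\to0$ and $z\to1$. Consequently, uniformly in $p$,
$$\frac d{dt}\log\frac{y_p}{z_p}=\dot u+G-mpy\ \longrightarrow\ G-\int_0^{p_*}a\,dF\le G-mp_*F_*<0 .$$
Thus $y_p/z_p\to\infty$ uniformly as $t\to-\infty$, which contradicts $z\to1$. ∎

### 3.4. Stability analysis of sorting

For $t\ge1$ introduce the slow time $ds=dt/T$. By Lemma 3.1, $s\to\infty$ and $\int ds/T<\infty$. Define the bounded quantities
$$U=\frac{\psi(u)}T,\qquad Y=\frac uT,\qquad X=\Phi(\theta)+\frac{G\psi(-u)}T .$$
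We have $\psi(u)-\psi(-u)=u$ and $0\le\sigma(\pm u)\psi(\mp u)\le1$. Therefore $\sigma U$ and $\sigma Y$ both equal $U+O(1/T)$, and $\sigma\cdot(X-\Phi)=O(1/T)$. Up to errors $O(1/T)$, and with $F,K,Q$ evaluated at $\theta$, equations (3.3) give
$$\frac{d\theta}{ds}=G-\sigma Q,\quad \frac{dU}{ds}=\sigma K-mFU,\quad \frac{dY}{ds}=K-mFU,\quad \frac{dX}{ds}=-\sigma K\,(Q-G).\tag{3.5}$$

**Lemma 3.5.** *If $\int^\infty F(\theta)U\,ds<\infty$, the solution sorts.*

*Proof.* We have $K\le-c_0+a(0)F$, where $c_0=\int_0^{p_*}a\,dF>0$. By (3.5),
$$\frac d{ds}\frac{U^2}2\le-c_0U+a(0)FU+O(1/T).$$
Hence $\int^\infty U\,ds<\infty$. Since $U$ is Lipschitz in $s$, it tends to $0$.

The functions $\theta$ and $Y$ are bounded and Lipschitz in $s$. So every sequence of their shifts by $s_n\to\infty$ has a subsequence converging locally uniformly to a bounded pair $(\bar\theta,\bar Y)$ on $\mathbb R$. From $Y\le U$ and (3.5) we get $\bar Y\le0$ and $d\bar Y/ds=K(\bar\theta)$. Where $\bar Y<0$ we have $\sigma(TY)\to0$, and hence $d\bar\theta/ds=G$.

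Thus $\bar Y$ is convex on each component of $\{\bar Y<0\}$. Such a component cannot be $\mathbb R$, because $\bar\theta$ is bounded. At a finite endpoint, the $C^1$ function $\bar Y$ attains its maximum $0$ and has zero derivative. Convexity then gives $\bar Y\ge0$ on the component, a contradiction. So $\bar Y\equiv0$ and $\bar\theta\equiv p_*$. ∎

**Theorem 3.6 (global sorting).** *Assume (A). If, for some $\rho\ge0$,*
$$Q'\ge\rho K\quad\text{a.e. on }\mathbb R,\tag{3.6}$$
*then every solution sorts. Condition (3.6) holds if $f$ is log-concave and either*

*(a) $f'(p_*)\ge0$ and $\kappa\le1$, or*

*(b) $\kappa\le\ell(p_*)/\ell(p_-)$, where $p_-$ is the left endpoint of the support of $f$.*

*Proof.* Consider
$$L=U+\int_0^X\frac{d\chi}{\Delta+\rho\chi}\ge0 .$$
By (3.5) and $\sigma\cdot(X-\Phi)=O(1/T)$,
$$\frac{dL}{ds}=-\sigma K\,\frac{Q-Q_*-\rho\Phi}{\Delta+\rho\Phi}-mFU+O(1/T).$$
Under (3.6), the function $Q-Q_*-\rho\Phi$ is nondecreasing and vanishes at $p_*$. Its product with $K$ is therefore nonnegative. It follows that $\int^\infty FU\,ds<\infty$, and Lemma 3.5 applies.

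Now let $f$ be log-concave, and put $\gamma=f'(p_*)/f_*$. The function $f(\theta)e^{-\gamma\theta}$ is nondecreasing to the left of $p_*$ and nonincreasing to the right. As measures, including any jumps at the ends of the support, $df\ge\gamma f\,d\theta$ on the left and $df\le\gamma f\,d\theta$ on the right.

If $\gamma\ge0$, then (b) implies (a), and we set $\hat\ell=\ell$. If $\gamma<0$, we are in case (b), and we set $\hat\ell\equiv\ell(p_-)$. In both cases $S=mF-\hat\ell f$ satisfies $S\le Q'$ and $S(p_*)\ge0$. Furthermore,
$$dS\le R\,dK\ \text{ on the left},\qquad dS\ge R\,dK\ \text{ on the right},\qquad R=\frac{m-\hat\ell'-\gamma\hat\ell}{a}.$$
The function $R$ is nondecreasing on $[0,1]$, since $m-\hat\ell'$ is a positive constant, $1/a$ is nondecreasing, and $\ell/a=1-mp/a$ is decreasing.

Take $\rho=R(p_*)$. If $\gamma\le0$, then clearly $\rho\ge0$. If $\gamma>0$, log-concavity gives $F_*\le f_*/\gamma$, so $\gamma\ell(p_*)\le m\kappa\le m$ and again $\rho\ge0$. Finally, $S-\rho K$ is nonincreasing to the left of $p_*$ and nondecreasing to the right. Hence $Q'-\rho K\ge S(p_*)\ge0$. ∎

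**Theorem 3.7 (local sorting).** *Assume (A).*

*(i) If $\kappa<2$, the sorting initial states form a nonempty open set.*

*(ii) If $\kappa>1$ and $G$ is sufficiently close to $mp_*F_*$, there is a nonempty open set of initial states that do not sort and for which $x\to0$.*

*Proof.* (i) Choose a small closed interval $I\subset(0,1)$ centered at $p_*$ on which $Q$ is $C^1$, $Q>G$ and $mF+Q'>0$. This is possible because $mF_*+Q'(p_*)=mF_*(2-\kappa)$. For $\theta\in I$ put $L=X+(Q-G)U$. By (3.5),
$$\frac{dL}{ds}=-(Q-G)(mF+Q')\,U+O(1/T).\tag{3.7}$$
The error bound is uniform over all states with $\theta\in I$, $U\le1$ and $T\ge1$.

Choose $\eta>0$ so small that $\theta\in I$ and $L\le2\eta$ imply $\theta\in\operatorname{int}I$ and $U\le\theta/2$. In this region $w-\psi=T(\theta-U)$ is uniformly comparable to $T$, and its $t$-derivative is $G$. So, starting from $T=T_1$, the accumulated error in (3.7) is $O(\int dt/T^2)=O(1/T_1)$, uniformly, for as long as the solution stays in the region.

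For large $T_0$, a solution that enters the open set
$$\{\theta\in\operatorname{int}I,\ L<\eta,\ T>T_0\}$$
therefore keeps $\theta\in I$ and $L<2\eta$ forever. By (3.7) it has $\int^\infty U\,ds<\infty$, so it sorts. Conversely, every sorting solution enters this set, by (3.4). The set contains the points with $\theta=p_*$, $u=0$ and large $T$. Continuous dependence and Lemma 3.4 finish the proof.

(ii) Since $Q'(p_*)<0$, there is $\theta_1>p_*$ with $0<Q(\theta_1)<Q_*$. Let $G\in(Q(\theta_1),Q_*)$. For large $T_0$, the open set $\{\theta>\theta_1,\ T>T_0\}$ is forward invariant, because $G-\sigma Q_T(\theta_1)>0$. In this set $\dot u\ge K(\theta_1)/2>0$, so $x\to0$. Apply Lemma 3.4. ∎

### 3.5. Cooperators and defectors in a sorting population

Sorting settles who enforces. The next theorem describes the rest of the population.

**Theorem 3.8.** *Assume (A), and put $\lambda=(2\kappa-1)/4$ and $\nu=(2\kappa-1)/3$.*

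*(i) If $\kappa<1/2$, every sorting solution satisfies*
$$|x-x_*|+|y-y_*|=O(t^{\lambda}),\qquad |z-z_*|=O(t^{\lambda-1/2}).$$
*For almost every sorting solution, $\limsup t^{-\lambda}|y-y_*|>0$.*

*(ii) If $\kappa\ge1/2$, almost no solution converges to coexistence. If $\kappa=1/2$, the frequencies $(x,y,z)$ of each sorting solution stay in a compact subset of the open simplex.*

*(iii) If $1/2<\kappa<2$, then for almost every sorting solution there is $A\in(0,\infty)$ such that*
$$\limsup_{t\to\infty}\frac{\log(1/x)}{t^\nu}=\frac A\Delta,\qquad \limsup_{t\to\infty}\frac{\log(1/y)}{t^\nu}=\frac AG .$$

*(iv) If $\kappa>2$, almost no solution sorts.*

*Proof.* In Steps 1–5 we consider a sorting solution.

**Step 1: two identities.** Put $\delta=\theta-p_*$, so that $\delta\to0$. Define $u_*$ by $\sigma(u_*)=G/Q_*=y_*/F_*$, and let $\psi_*=\psi(u_*)$. Set
$$V(u)=Q_*(\psi-\psi_*)-G(u-u_*),\qquad E=T\Phi(\theta)+V(u),\qquad W=T\delta\,(\psi-\psi_*).$$
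The function $V$ is convex with a nondegenerate minimum $0$ at $u_*$. It differs from $\Delta\psi(u)+G\psi(-u)$ by a constant. Since $\Phi\asymp\delta^2$,
$$|\delta|\lesssim\sqrt{E/T},\qquad |V'|\lesssim\min(1,\sqrt E),\qquad |u-u_*|\lesssim\sqrt E+E .$$
By (3.4), $E=o(T)$.

From (3.3),
$$\begin{aligned}\dot E&=m\sigma F_T\Phi+K\,(G-\sigma Q_T)+(Q_*\sigma-G)K_T\\&=\sigma\,[mF\Phi-K\,(Q-Q_*)]+O\big((|\delta|+|V'|)T^{-2}\big).\end{aligned}$$
Now $K\delta=2\Phi\,(1+O(\delta))$ and $Q-Q_*=mF_*\delta\,(1-\kappa+O(\delta))$. Hence
$$\dot E=(2\kappa-1+O(\delta))\,mF_*\sigma\Phi+O\big(\min(1,\sqrt E)\,T^{-2}\big).\tag{3.8}$$
Also $\frac d{dt}(T\delta)=-V'+O(|\delta|+T^{-2})$ and $\dot\psi=\sigma K_T$. Therefore
$$\dot W=2\sigma T\Phi-(\psi-\psi_*)V'+O\big((\sqrt E+E)(|\delta|+T^{-3/2})\big).\tag{3.9}$$
The function $(\psi-\psi_*)V'$ is comparable to $V$ on bounded sets. Expanding it at $u_*$ and at $\pm\infty$ gives
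$$(\psi-\psi_*)V'=2\sigma V+O(V^{3/2})\ \text{ near }u_*,\qquad (\psi-\psi_*)V'=\sigma V+O(1)\ \text{ on }\mathbb R.\tag{3.10}$$
We shall also use $\dot T=mF_*\sigma+O(|\delta|+T^{-2})$.

**Step 2: the limit of $E$.** Let $\kappa\ne1/2$. By (3.8), $E$ is eventually monotone up to an integrable error. It therefore has a limit $E_\infty\in[0,\infty]$, which is finite if $\kappa<1/2$.

Suppose that $E_\infty<\infty$. Then $u$ is bounded, and (3.8) gives $\int^\infty\Phi\,dt<\infty$. Since $W=O(\sqrt T)$, integration by parts shows that $\int^\infty\dot W\,dt/T$ converges. Dividing (3.9) by $T$ and integrating gives $\int^\infty V\,dt/T<\infty$. Thus $\int^\infty E\,dt/T<\infty$, which forces $E_\infty=0$.

If $\kappa=1/2$, then $\dot E=O(|\delta|E/T+T^{-2})$. Since $\delta\to0$, we get $E=O(t^\varepsilon)$ for every $\varepsilon>0$. Using $|\delta|\lesssim\sqrt{E/T}$, we see that $\dot E$ is integrable. So $E$ has a finite limit $E_\infty$.

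**Step 3: small oscillations.** Suppose that $\kappa\le1/2$ and $E\to0$. Put
$$\tilde E=E-\lambda mF_*W/T=E\,(1+O(T^{-1/2})).$$
Combining (3.8), (3.9) and the first part of (3.10), we obtain
$$\frac{d\tilde E}{dt}=2\lambda\frac{\dot T}T\tilde E+O\Big(|\lambda|\frac{E^{3/2}}T+\frac E{T^{3/2}}+\frac{\sqrt E}{T^2}\Big).\tag{3.11}$$
If $\lambda<0$, then since $\dot T\to my_*$, this first yields $E=O(t^{-\varepsilon})$ for some $\varepsilon>0$.

By (3.11), $\sqrt{\tilde E}$ is Lipschitz for large $t$. For every $\lambda\in(-1/4,0]$, the function $\Lambda=T^{-\lambda}\sqrt{\tilde E}$ therefore satisfies
$$|\dot\Lambda|\lesssim t^{-1-\varepsilon'}\Lambda+t^{-2-\lambda}\quad\text{a.e.},$$
for some $\varepsilon'>0$. By Gronwall's inequality, $\Lambda$ has a finite limit. If the limit is $0$, integration from infinity gives
$$\sup_{\tau\ge t}\Lambda(\tau)\le o(1)\sup_{\tau\ge t}\Lambda(\tau)+O(t^{-1-\lambda}).$$
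We conclude that either $E\asymp t^{2\lambda}$ or $E=O(t^{-2})$. For $\kappa=1/2$, only the second alternative is compatible with $E\to0$.

**Step 4: exceptional solutions.** Suppose that $E\to0$, for any $\kappa$. Then $y\to y_*$, $z\to z_*$ and $\dot u\to0$. For continuous $g$ on $[0,1]$, dominated convergence gives
$$T\int g(p)z_p(1-z_p)\,dF=\mathbb E\,(gf)(\theta+\xi/T)\to g(p_*)f_* .$$
So the right side of (3.2) is $(\kappa+o(1))/T$, and
$$J_T=T^{\kappa+o(1)} .$$
For $0<e\le1$ and $T\ge1$, the set $\{E\le e\}$ in the $(\psi,w)$-plane has area $O(e\sqrt T)$. Indeed, on this set $\psi-\psi_*=O(\sqrt e)$ and $w-p_*T=O(\sqrt{eT})$.

We apply Lemma 3.2 twice. Taking $e=1/T$ shows that the sorting solutions with $E=O(t^{-2})$ form a null set. Taking $e=1$ shows that, for $\kappa>1/2$, all sorting solutions with $E\to0$ form a null set. Together with Step 3, the latter conclusion also holds for $\kappa=1/2$.

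**Step 5: large oscillations.** Suppose that $\kappa>1/2$ and $E\to\infty$. Put
$$\hat E=E-\nu mF_*W/T=E\,(1+O(\delta)).$$
Using the second part of (3.10) and $E=o(T)$, we obtain
$$\frac{d\hat E}{dt}=\nu\frac{\dot T}T\hat E+O\Big(\frac{1+|\delta|E}T\Big),\qquad \frac d{dt}\log\frac{\hat E}{T^\nu}=O\Big(\frac{E^{-1}+|\delta|}T\Big).$$
Hence $E=t^{\nu+o(1)}$. If $\kappa>2$, then $\nu>1$, which contradicts $E=o(T)$. With Steps 2 and 4, this proves (iv).

If $\kappa<2$, then $0<\nu<1$, so $E^{-1}+|\delta|$ decays like a power of $t$. The last error term is then integrable, and (3.4) gives $E\sim At^\nu$ with $A\in(0,\infty)$.

**Step 6: from energy to frequencies.** We first note the following fact about sorting solutions:

$(*)$ If $u$ is bounded and $E\gtrsim t^{-1/2}$, then $V=o(E)$ is impossible.

Otherwise $T\Phi\sim E$, so $|\dot u|\asymp|\delta|\gtrsim t^{-3/4}$. Then $\dot u$ eventually has constant sign and $u$ is unbounded.

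For (i), Steps 2–4 give $E=O(t^{2\lambda})$ for every sorting solution, and $E\asymp t^{2\lambda}$ for almost every one. We have
$$z-z_*=O(|\delta|+T^{-2}),\qquad y-y_*=F_*[\sigma(u)-\sigma(u_*)]+O(|\delta|+T^{-2}).$$
The upper bounds follow. Since $2\lambda>-1/2$, the lower bound follows from $(*)$.

For (ii), consider any solution that converges to coexistence. As in Theorem 3.3, $u$ and $\theta$ converge. The limit of $\dot u=K_T(\theta)$ must be $0$, so the solution sorts, and (3.4) gives $u\to u_*$. By Step 2 and $(*)$, $E\to0$. By Step 4, such solutions form a null set. For $\kappa=1/2$, the boundedness of $E$ gives the compactness statement.

For (iii), Steps 2, 4 and 5 give $E\sim At^\nu$ for almost every sorting solution. The function $u$ is not eventually monotone, since otherwise (3.4) would give $u\to u_*$, contrary to $(*)$. At a late critical point of $u$ we have $K_T(\theta)=0$, so $\delta=O(T^{-2})$ and $V\sim E$. Moreover $\partial_\theta K_T\to a(p_*)f_*$ and $\partial_TK_T=O(T^{-2})$. At such a point, therefore,
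$$\ddot u=-(a(p_*)f_*+o(1))\frac{V'(u)}T+O(T^{-2}).$$
Late critical points are thus nondegenerate. They alternate between maxima with $u>u_*$ and minima with $u<u_*$.

Finally, $V\le E$ and
$$V=\Delta\psi(u)+G\psi(-u)+O(1),\quad \log\frac1x=\psi(u)+O(1),\quad \log\frac1y=\psi(-u)+O(1).$$
Evaluating along the maxima and along the minima proves (iii). ∎

Theorems 3.6 and 3.8 give a global criterion.

**Corollary 3.9.** *Assume (A), and let $f$ be log-concave with $f'(p_*)\ge0$, for instance uniform on an interval. If $\kappa<1/2$, every solution converges to $(x_*,y_*,z_*)$. If $\kappa\ge1/2$, almost no solution converges to coexistence. If $1/2<\kappa\le1$, almost every solution has $z\to z_*$ and $\liminf x=\liminf y=0$.*

## 4. Numerical examples

The numbers below come from evaluating our formulas, not from simulation. We take the parameters of Figs. 2 and 3 of [14], namely $N=5$, $r=3$, $c=1$, $G=B=0.5$ and $h=b=0.4$. Let $p$ be uniform on $[0,1]$. Then
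$$qp_*=5-\sqrt{25-8q+q^2},\qquad \kappa=\frac54\cdot\frac{1-qp_*}{qp_*}.$$

### 4.1. Global convergence to coexistence

For $q=1$ and the single type $p=1$, the system of [14] is Hamiltonian. For any single type $p<1$, an interior equilibrium is repelling whenever it exists.

With uniform types, $p_*\approx0.757$ and $\kappa\approx0.400$. Every solution converges to $(x_*,y_*,z_*)\approx(0.345,0.413,0.243)$. The convergence is slow, with $\lambda\approx-0.050$. Global convergence holds for all $q$ above $0.939\ldots$, the value at which $\kappa=1/2$.

### 4.2. Settled enforcement with growing waves of defection

For $q=0.8$ and $p=1$, the system of [14] has an attracting heteroclinic cycle. With uniform types, $p_*\approx0.767$ and $\kappa\approx0.787$. The punisher frequency tends to $z_*\approx0.233$ from every initial state. For almost every initial state, cooperators and defectors alternately approach extinction, with $\nu\approx0.191$. The same qualitative behavior occurs for all $q$ between $0.721$ and $0.939$.

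### 4.3. Failure of sorting

For $q=0.4$ and the lower cost $G=0.3$, assumption (A) holds and $\kappa\approx2.73$. The coexistence equilibrium exists, but almost no population sorts.

## 5. Conclusions

When bribes create no money, the coexistence equilibrium of [14] is never asymptotically stable. Starting from unsorted populations, finitely many levels of corruptibility generically do not restore convergence. A continuum of levels can restore it, even from every such initial state.

The mechanism is self-selection. The band of types still undecided about becoming enforcers has width of order $1/T$. An atom at the cutoff keeps a fixed mass in this band and expands phase-space area exponentially. A density leaves only a vanishing mass there, and area grows like $T^{\kappa+o(1)}$. Bounded oscillations occupy an area of order $T^{1/2}$, while sorting allows an area $o(T^2)$. This comparison accounts for the thresholds $1/2$ and $2$. In every sorting population, enforcement ends up with the most corruptible individuals.

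Several questions remain. We have not decided whether sorting occurs on a set of positive measure at $\kappa=2$, and we have not classified the solutions that fail to sort. Our reduction uses a common initial state and a common offer probability $q$. Populations whose initial strategies depend on type, or in which violators also differ, need further analysis.

## References

1. S. Abdallah et al., Corruption drives the emergence of civil society, *J. R. Soc. Interface* **11** (2014) 20131044.
2. S. Barfort, N. Harmon, F. Hjorth and A. L. Olsen, A formal model of corruption, dishonesty and selection into public service, working paper (2015).
3. G. Ellison and D. Fudenberg, Learning purified mixed equilibria, *J. Econ. Theory* **90** (2000) 84–115.
4. J. C. Ely and W. H. Sandholm, Evolution in Bayesian games I: Theory, *Games Econ. Behav.* **53** (2005) 83–109.
5. I. Eshel and E. Akin, Coevolutionary instability of mixed Nash solutions, *J. Math. Biol.* **18** (1983) 123–133.
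6. A. Gaunersdorfer and J. Hofbauer, Fictitious play, Shapley polygons, and the replicator equation, *Games Econ. Behav.* **11** (1995) 279–303.
7. J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics* (Cambridge University Press, 1998).
8. J. Hofbauer, S. Sorin and Y. Viossat, Time average replicator and best-reply dynamics, *Math. Oper. Res.* **34** (2009) 263–269.
9. R. Hanna and S.-Y. Wang, Dishonesty and selection into public service: Evidence from India, *Am. Econ. J. Econ. Policy* **9** (2017) 262–290.
10. G. P. Karev, On mathematical theory of selection: continuous time population dynamics, *J. Math. Biol.* **60** (2010) 107–129.
11. J.-H. Lee, Y. Iwasa, U. Dieckmann and K. Sigmund, Social evolution leads to persistent corruption, *Proc. Natl. Acad. Sci. USA* **116** (2019) 13276–13281.
12. L. Liu and X. Chen, Evolutionary dynamics of cooperation in a corrupt society with anti-corruption control, *Int. J. Bifurcat. Chaos* **31** (2021) 2150039.
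13. L. Liu and X. Chen, Effects of interconnections among corruption, institutional punishment, and economic factors for the evolution of cooperation, arXiv:2202.13104.
14. L. Liu, X. Chen and A. Szolnoki, Evolutionary dynamics of cooperation in a population with probabilistic corrupt enforcers and violators, *Math. Models Methods Appl. Sci.* **29** (2019) 2127–2149.
15. N. Masuda, Oscillatory dynamics in evolutionary games are suppressed by heterogeneous adaptation rates of players, *J. Theor. Biol.* **251** (2008) 181–189.
16. W. H. Sandholm, Evolution in Bayesian games II: Stability of purified equilibria, *J. Econ. Theory* **136** (2007) 641–667.
17. K. Sigmund, H. De Silva, A. Traulsen and C. Hauert, Social learning promotes institutions for governing the commons, *Nature* **466** (2010) 861–863.
18. S. H. Strogatz, R. E. Mirollo and P. C. Matthews, Coupled nonlinear oscillators below the synchronization threshold: Relaxation by generalized Landau damping, *Phys. Rev. Lett.* **68** (1992) 2730–2733.
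19. D. Zusai, Evolutionary dynamics in heterogeneous populations: a general framework for an arbitrary type distribution, arXiv:1805.04897.
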